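\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon_{N}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[POLYNOMIAL DEVIATIONS IN MEAN FIELD CONTROL]{MEAN FIELD CONTROL WITH COMMON NOISE: POLYNOMIAL LARGE DEVIATIONS FROM A UNIFORM EQUILIBRIUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ergodic optimal control of $N$ particles on the torus, with a nondegenerate local noise and an additive common noise. The costs are smooth and are minimal when the particles are uniformly distributed and uncontrolled. The Lagrangian is uniformly convex in the control and has bounded second derivatives. Without common noise, the stationary probability that the empirical measure is at a fixed distance from the uniform measure is exponentially small in $N$. With common noise, we define an exponent $p\in(2,\infty]$ from the linearized optimal flow. When $p$ is finite, we prove that this probability is $N^{-p/2+o(1)}$ for every small enough distance, with a matching power law at all intermediate scales. Every value in $(2,\infty)$ is attained with a convex quadratic interaction. For suitable fixed costs, $p$ is finite for every sufficiently small nonzero common noise. Hence convexity does not imply exponential concentration uniformly in time.
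\end{abstract}

\maketitle

\section{INTRODUCTION}

A mean field control problem replaces the optimal control of $N$ interacting particles by the control of their limiting distribution. When the particles share a common noise, this distribution is a conditional law, and the Bellman and master equations are of second order in the measure. Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} solved the master equation on the torus under Lasry--Lions monotonicity. Bensoussan, Graber and Yam \cite{BGY} built a parallel theory on $\R^{n}$, in which the control problem is posed on a Hilbert space and is convex there.

The stability estimates of \cite{BGY} come from quadratic inequalities in this Hilbert space, so they hold in mean square. On a fixed horizon this is hardly a restriction. Once the optimal feedback is Lipschitz, Gronwall's lemma controls every moment. On long horizons Gronwall's lemma is of no use, and only the quadratic inequalities remain. We ask whether the exponent $2$ then belongs to the method or to the problem. A mean square estimate says that the optimally controlled particles are far from their mean field limit during a fraction $O(1/N)$ of the time. The theory of interacting diffusions without common noise \cite{DG} suggests instead a fraction $e^{-cN}$.

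On a fixed horizon the particle approximation is well understood. We refer to \cite{GPW,Mu} for rates of convergence in control problems. For games, Delarue, Lacker and Ramanan \cite{DLR} obtain large deviation principles, and concentration inequalities when there is no common noise. The long time behavior of the limit problem is studied in \cite{CP,CM} and, with common noise, by Cardaliaguet, Maillet and Yan \cite{CMY}. Long time estimates for controlled particles with common noise are given in \cite{BJ} in the linear quadratic case; see also \cite{Tu}. To our knowledge, the probability of a large deviation in the stationary regime has not been determined in the presence of common noise.

In this paper we determine it for a class of problems on the torus whose mean field equilibrium is the uniform measure $m_{0}$. The dynamics and the form of the cost are those of \cite{BGY}, the local noise is nondegenerate, and the precise hypotheses are in Section \ref{sub:ass}. The mean field optimal flow, linearized at $m_{0}$, is a random linear flow. Its moments decay exponentially up to a critical order $p\in(2,\infty]$. Let $\pi_{N}$ be the invariant law of the optimally controlled particles, and let $\dd$ be the distance from their empirical measure to $m_{0}$ in a negative Sobolev norm. Theorem \ref{thm:main} states that, if $p<\infty$ and $r$ is small,
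\begin{equation}\label{eq:intro}
\pi_{N}\big(\dd>rN^{-\theta}\big)=N^{-p(\frac12-\theta)+o(1)},\qquad 0\le\theta<\tfrac12 .
\end{equation}
Theorem \ref{thm:ex} shows that $p$ takes every value in $(2,\infty)$ for convex quadratic interactions, whose derivatives are Lasry--Lions monotone. So the mean square bound $O(1/N)$ can always be improved, but not by a fixed power of $N$. The same theorem gives fixed costs for which $p$ is of order $\beta^{-2}$ when the intensity $\beta\neq0$ of the common noise is small. For $\beta=0$ the probability $\pi_N(\dd>r)$ is exponentially small (Theorem \ref{thm:zero}). An arbitrarily small common noise can therefore destroy exponential concentration in a convex problem.

The link between power laws and zeros of a moment Lyapunov function is classical. It goes back to Kesten \cite{Ke} and, for diffusions, to Arnold \cite{Ar} and Baxendale and Stroock \cite{BS}. Rare bursts away from a stable invariant set are known in physics as bubbling \cite{ABS}. What has to be shown here is that convex optimal control with additive noise produces this mechanism, and that the mechanism governs the true optimizer. The optimal feedback is not explicit, the dimension grows with $N$, and the linear flow acts on an infinite dimensional space with no irreducibility. We control the feedback by combining Talagrand's inequality \cite{Ta} with a semiconcavity estimate in the Hilbert space of \cite{BGY}. In place of irreducibility we use a chain of invariant subspaces, in the spirit of Furstenberg and Kifer \cite{FK}.

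The results concern the social optimum, and not Nash equilibria. They do not cover random equilibria, such as those of the displacement convex problems on $\R^{n}$ treated in \cite{BGY}. In our class, a finite exponent also requires the cost of control to depend on the position (Remark \ref{rem:const}).

\section{FORMALISM}

\subsection{SPACE OF MEASURES}

Let $\T=(\R/2\pi\mathbb{Z})^{n}$, with uniform probability measure $m_{0}$. Functions are identified with distributions by means of $m_{0}$. We write $H^{k}$ for the Sobolev space of real distributions with zero mean, with norm $|\mu|_{k}^{2}=\sum_{j\ne0}|j|^{2k}|\hat\mu(j)|^{2}$. We fix $s>n/2+2$ and set
\[
\M=H^{-s},\qquad |\mu|=|\mu|_{-s}.
\]
The map $x\mapsto\delta_{x}-m_{0}$ is of class $C^{2}$ with values in $\M$, and is bounded in $H^{-s+2}$. By interpolation, every probability measure $m$ satisfies
\begin{equation}\label{eq:interp}
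|m-m_{0}|\le C,\qquad |m-m_{0}|_{-s+1}\le C|m-m_{0}|^{1/2}.
\end{equation}
The norm of $\M$ metrizes the weak convergence of probability measures.

Throughout, $N\ge3$ and
\[
\eps=\Big(\frac{\log N}{N}\Big)^{1/2}.
\]
The positive constants $c,C$ may depend on the data, on $s$, and on exponents that have been fixed. They never depend on $N$. We write $\|\cdot\|_{L^{q}}$ for the $L^{q}$ norm of a random variable, vector or operator.

\subsection{HILBERT SPACE}

We equip $(\R^{n})^{N}$ with the inner product $\langle y,y'\rangle=\frac1N\sum_{i}y^{i}\cdot y'^{i}$ and the norm $\|\cdot\|$. This is the deterministic part of the space $\mathcal H_{m}$ of \cite{BGY} when $m$ is uniform on $N$ labels. The gradient of a function $f$ on $\T^{N}$ is $\nabla f=(ND_{x^{i}}f)_{i}$. For $\x=(x^{1},\dots,x^{N})$ we set
\[
m_{\x}=\frac1N\sum_{i}\delta_{x^{i}},\qquad \mu_{\x}=m_{\x}-m_{0},\qquad \dd(\x)=|\mu_{\x}|.
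\]
The function $\dd$ is bounded and Lipschitz for $\|\cdot\|$, uniformly in $N$.

\subsection{STOCHASTIC CALCULUS}

Let $\sigma>0$ and $\beta\in\R$. Let $w^{1},\dots,w^{N},b$ be independent standard Wiener processes in $\R^{n}$. A control $v=(v^{i})$ is a progressively measurable process, square integrable on bounded intervals. The state $X=(X^{i})$ solves
\begin{equation}\label{eq:state}
dX_{t}^{i}=v_{t}^{i}\,dt+\sigma\,dw_{t}^{i}+\beta\,db_{t}.
\end{equation}
Its generator is
\[
\G^{v}f=\frac{\sigma^{2}}2\sum_{i}\Delta_{x^{i}}f+\frac{\beta^{2}}2\sum_{i,j}\tr D_{x^{i}}D_{x^{j}}f+\langle v,\nabla f\rangle .
\]
We write $\dd_{t}=\dd(X_{t})$ and $\kappa=(\sigma^{2}+\beta^{2})/2$.

\begin{lemma}\label{lem:d}
We have
\begin{equation}\label{eq:d2}
\G^{v}\dd^{2}\le-\frac{\sigma^{2}}2\dd^{2}+C\|v\|^{2}+\frac CN ,
\end{equation}
and the quadratic variation of $\dd_{t}^{2}$ grows at rate at most $C\dd_{t}^{2}/N$. If $X_0$ is deterministic and $\|v_{t}\|\le C(\dd_{t}+\eps)$, then for every $q\ge2$
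\begin{equation}\label{eq:growth}
\E(\dd_{t}+\eps)^{q}\le C_{q}e^{C_{q}t}(\dd_{0}+\eps)^{q}.
\end{equation}
\end{lemma}

\begin{proof}
The quantity $|\hat m_{\x}(j)|^{2}$ is unchanged when all particles are translated together, so $b$ does not enter its It\^o differential. A direct computation gives
\[
\G^{v}|\hat m_{\x}(j)|^{2}\le-\sigma^{2}|j|^{2}|\hat m_{\x}(j)|^{2}+2|j|\,|\hat m_{\x}(j)|\,\|v\|+\sigma^{2}|j|^{2}/N .
\]
We sum with the weights $|j|^{-2s}$ to get \eqref{eq:d2}. The quadratic variation has rate $\sigma^{2}\|\nabla\dd^{2}\|^{2}/N\le C\dd^{2}/N$. For \eqref{eq:growth}, apply It\^o's formula and Gronwall's lemma to $(\dd_{t}^{2}+\eps^{2})^{q/2}$.
\end{proof}

\section{CONTROL PROBLEM}

\subsection{SETTING OF THE PROBLEM}

We minimize the long time average
\[
\limsup_{T\to\infty}\frac1T\,\E\int_{0}^{T}L(X_{t},v_{t})\,dt,\qquad
L(\x,v)=\frac1N\sum_{i}l(x^{i},v^{i})+F(m_{\x}),
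\]
subject to \eqref{eq:state}.

\subsection{ASSUMPTIONS}\label{sub:ass}

The following assumptions are in force throughout.

\smallskip
\noindent\textbf{(A1)} The function $l:\T\times\R^{n}\to\R$ is smooth, with bounded second derivatives. It satisfies $l_{vv}\ge\lambda I$ for some $\lambda>0$, and $l(x,0)=0$, $l_{v}(x,0)=0$.

\smallskip
\noindent\textbf{(A2)} The functional $F$ has three functional derivatives. They are smooth in the space variables, and all their space derivatives are continuous and bounded in all arguments. Moreover $F\ge0$ and $F(m_{0})=0$.

\smallskip
Both noises preserve $m_{0}$. So, in the mean field problem started from $m_{0}$, the control $v=0$ is optimal and the conditional law stays equal to $m_{0}$. Convexity of $F$ is not needed for the general results, but it holds in the examples.

We set
\[
a(x)=l_{vv}(x,0)^{-1},\qquad Q(x,y)=\frac{d^{2}F}{d\nu^{2}}(m_{0})(x,y).
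\]
A smooth symmetric kernel is also regarded as a bilinear form on distributions with zero mean. Since $m_{0}$ minimizes $F$, the form $Q$ is nonnegative and
\begin{equation}\label{eq:F}
F(m)=\tfrac12Q(\mu,\mu)+O(|\mu|^{3}),\qquad \mu=m-m_{0}.
\end{equation}
The Hessian of $\x\mapsto F(m_{\x})$ is bounded for $\|\cdot\|$, uniformly in $N$.

The Hamiltonian $H(x,\xi)=\inf_{v}\{l(x,v)+v\cdot\xi\}$ is smooth. The minimizer $H_{\xi}(x,\xi)$ is $\lambda^{-1}$-Lipschitz in $\xi$. For bounded $\xi$,
\begin{equation}\label{eq:H}
H(x,\xi)=-\tfrac12a(x)\xi\cdot\xi+O(|\xi|^{3}),\qquad H_{\xi}(x,\xi)=-a(x)\xi+O(|\xi|^{2}).
\end{equation}

\subsection{BELLMAN EQUATION}

For fixed $N$, we have a nondegenerate periodic ergodic control problem. It is classical \cite{Be} that there are a constant $\rho_{N}$, which is the optimal cost, and a function $V_{N}\in C^{2}(\T^{N})$ such that
\begin{equation}\label{eq:bell}
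\min_{v}\{L(\x,v)+\G^{v}V_{N}(\x)\}=\rho_{N},\qquad\min V_{N}=0 .
\end{equation}
The optimal feedback is $v^{*,i}(\x)=H_{\xi}(x^{i},(\nabla V_{N}(\x))^{i})$. We denote its generator by $\G^{*}$ and its unique invariant probability by $\pi_{N}$. By It\^o's formula, every control started at $\x$ satisfies
\begin{equation}\label{eq:dpp}
V_{N}(\x)+\rho_{N}T\le\E\Big[\int_{0}^{T}L(X_{t},v_{t})\,dt+V_{N}(X_{T})\Big],
\end{equation}
with equality for $v^{*}$.

\section{THE LINEARIZED PROBLEM}\label{sec:lin}

\subsection{RICCATI EQUATION}

The second variation of the mean field problem at $m_{0}$ is a linear quadratic problem on $\M$. A control is a process $v_{t}\in L^{2}(\T;\R^{n})$ adapted to $b$. The state and the value are
\begin{gather}
d\mu_{t}=(\kappa\Delta\mu_{t}-\dv v_{t})\,dt-\beta D\mu_{t}\cdot db_{t},\qquad\mu_{0}=\mu,\label{eq:lq}\\
W(\mu)=\inf_{v}\frac12\,\E\int_{0}^{\infty}\Big(\int_{\T}a^{-1}v_{t}\cdot v_{t}\,dm_{0}+Q(\mu_{t},\mu_{t})\Big)dt .\nonumber
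\end{gather}
In the frame moving with $\beta b_{t}$, equation \eqref{eq:lq} is a heat equation with diffusivity $\sigma^{2}/2$ and a source. It is solved path by path.

\begin{proposition}\label{prop:ric}
We have $W(\mu)=\frac12P(\mu,\mu)$, where $P$ is the only nonnegative form with a smooth kernel such that
\begin{equation}\label{eq:ric}
\kappa P(\Delta\mu,\mu)+\frac{\beta^{2}}2\sum_{j=1}^{n}P(\partial_{j}\mu,\partial_{j}\mu)-\frac12\int_{\T}aD(P\mu)\cdot D(P\mu)\,dm_{0}+\frac12Q(\mu,\mu)=0
\end{equation}
for all $\mu$. Here $P\mu(x)=\int P(x,y)\,d\mu(y)$. The optimal feedback is $v=-aD(P\mu)$.
\end{proposition}

The proofs for this section are given in Appendix A.

\subsection{THE CRITICAL EXPONENT}

Let $K\mu=\dv(aD(P\mu))$. We denote by $\Phi_{\tau,t}$ the solution operator, from time $\tau$ to time $t$, of
\begin{equation}\label{eq:flow}
d\mu_{t}=(\kappa\Delta\mu_{t}+K\mu_{t})\,dt-\beta D\mu_{t}\cdot db_{t},
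\end{equation}
and we set $\Phi_{t}=\Phi_{0,t}$. The operator $\Phi_{\tau,t}$ depends only on the increments of $b$ on $[\tau,t]$ and has the law of $\Phi_{t-\tau}$. The operator $K$ is smoothing, and translations are isometries of every $H^{k}$. Working in the moving frame, we therefore have, with deterministic constants,
\begin{equation}\label{eq:smooth}
\|\Phi_{\tau,t}\|\le e^{C(t-\tau)},\qquad
\|\Phi_{\tau,t}\|_{H^{-k}\to H^{k}}\le C_{k}\ \text{ if }1\le t-\tau\le3 .
\end{equation}
The first norm is the operator norm on $\M$. In particular $\Phi_{1}$ maps the unit ball into a deterministic compact set, and its Hilbert--Schmidt norm is bounded by a constant.

The function $t\mapsto\E\|\Phi_{t}\|^{q}$ is submultiplicative. We may thus define
\begin{equation}\label{eq:p}
\Lambda(q)=\lim_{t\to\infty}\frac1t\log\E\|\Phi_{t}\|^{q}=\inf_{t>0}\frac1t\log\E\|\Phi_{t}\|^{q},
\qquad p=\sup\{q\ge2:\Lambda(q)<0\}.
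\end{equation}

\begin{proposition}\label{prop:p}
We have $p\in(2,\infty]$. Moreover $\Lambda(q)<0$ for $2\le q<p$, and $\Lambda(q)>0$ for $q>p$.
\end{proposition}

\subsection{EXCEPTIONAL EXPONENTS}

Let $\mathcal C_{q}$ be the set of functions on $\M$ that are positively homogeneous of degree $q$ and Lipschitz on the unit ball. We call $q>2$ \emph{exceptional} if there is a probability measure $\nu$ on the unit sphere of $\M$ such that
\begin{equation}\label{eq:eig}
\int\E\,\varphi(\Phi_{1}\mu)\,d\nu(\mu)=\int\varphi\,d\nu\qquad\text{for all }\varphi\in\mathcal C_{q}.
\end{equation}

\begin{proposition}\label{prop:exc}
A bounded interval contains only finitely many exceptional exponents.
\end{proposition}

\section{PROPERTIES OF THE VALUE FUNCTION}\label{sec:val}

\subsection{BOUNDS}

\begin{proposition}\label{prop:bounds}
We have $0\le\rho_{N}\le C/N$ and
\begin{gather}
V_{N}(\x+y)\le V_{N}(\x)+\langle\nabla V_{N}(\x),y\rangle+C\|y\|^{2},\qquad\|\nabla V_{N}\|^{2}\le CV_{N},\label{eq:semi}\\
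V_{N}\le C(\dd^{2}+\eps^{2}),\qquad\|v^{*}\|\le C(\dd+\eps).\label{eq:crude}
\end{gather}
For a small constant $\vartheta>0$, the function $Y=V_{N}+\vartheta\dd^{2}$ satisfies
\begin{equation}\label{eq:Y}
\G^{*}Y\le-cY+C\eps^{2}.
\end{equation}
\end{proposition}

See Appendix B for the proof. Since $\int L(\x,v^*)\,d\pi_N=\rho_N$, integrating \eqref{eq:d2} gives $\int\dd^{2}d\pi_{N}\le C/N$. This is the mean square estimate mentioned in the introduction.

\subsection{THE CASE $\beta=0$}

\begin{theorem}\label{thm:zero}
Assume (A1), (A2) and $\beta=0$. Then $\pi_{N}(\dd>r)\le N^{C}e^{-cNr^{2}}$ for all $r>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:semi}, $\|\nabla Y\|^{2}\le CY$. For a small constant $\eta>0$, \eqref{eq:Y} then gives
\[
\G^{*}e^{\eta NY}=\eta N\Big(\G^{*}Y+\frac{\eta\sigma^{2}}2\|\nabla Y\|^{2}\Big)e^{\eta NY}\le-cN\,(Y-C_{1}\eps^{2})\,e^{\eta NY}.
\]
So $\int(Y-C_{1}\eps^{2})e^{\eta NY}d\pi_{N}\le0$. We split the integral at $Y=2C_{1}\eps^{2}$ and use $N\eps^{2}=\log N$. This yields $\int e^{\eta NY}d\pi_{N}\le N^{C}$, and Markov's inequality concludes.
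\end{proof}

\begin{remark}
For any $\beta$, Lemma \ref{lem:d} and \eqref{eq:crude} show that $\exp(e^{-Ct}N(\dd_{t}^{2}+\eps^{2}))$ is a supermartingale along the optimal trajectory if $C$ is large. Starting from $\dd_{0}\le\eps$, we get $\mathbb P(\dd_{t}>r)\le N^{2}\exp(-e^{-Ct}Nr^{2})$. So the law \eqref{eq:intro} cannot be seen on a fixed time interval.
\end{remark}

\subsection{EXPANSION OF THE OPTIMAL FEEDBACK}

Let $W_{N}(\x)=W(\mu_{\x})$. Its Hessian is bounded for $\|\cdot\|$, and its gradient has components $\xi^{i}=D(P\mu_{\x})(x^{i})=O(\dd)$. We define
\[
\hat v^{i}(\x)=H_{\xi}(x^{i},\xi^{i}),\qquad
B(\x,v)=\frac1N\sum_{i}\big(l(x^{i},v^{i})+v^{i}\cdot\xi^{i}-H(x^{i},\xi^{i})\big).
\]
Then $B(\x,\hat v)=0$ and $B(\x,v)\ge\frac\lambda2\|v-\hat v\|^{2}$.

\begin{lemma}
There is a constant $c_{0}$ such that, uniformly in $\x$, $v$ and $N$,
\begin{equation}\label{eq:id}
L(\x,v)+\G^{v}W_{N}(\x)=B(\x,v)+\frac{c_{0}}N+O\Big(\dd^{3}+\frac\dd N\Big).
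\end{equation}
\end{lemma}

\begin{proof}
The function $\G^{0}W_{N}$ is the sum of the first two terms of \eqref{eq:ric}, taken at $\mu_{\x}$, and of
\[
\frac{\sigma^{2}}{2N}\int_{\T}(\tr D_{x}D_{y}P)(x,x)\,dm_{\x}(x)=\frac{c_{0}}N+O\Big(\frac\dd N\Big).
\]
By \eqref{eq:H}, $\frac1N\sum_{i}H(x^{i},\xi^{i})=-\frac12\int aD(P\mu_{\x})\cdot D(P\mu_{\x})\,dm_{\x}+O(\dd^{3})$. The integrand is $O(\dd^{2})$ in every $C^{k}$ norm, so replacing $m_{\x}$ by $m_{0}$ costs $O(\dd^{3})$. We conclude with \eqref{eq:F} and \eqref{eq:ric}.
\end{proof}

\begin{proposition}\label{prop:feed}
There is $\alpha\in(0,\frac14]$ such that
\begin{equation}\label{eq:feed}
\|v^{*}-\hat v\|\le C(\dd^{1+\alpha}+\eps)\quad\text{on }\T^{N}.
\end{equation}
\end{proposition}

See Appendix B for the proof.

\subsection{EVOLUTION OF THE EMPIRICAL MEASURE}

Let $X$ be driven by $v=v^{*}$ or $v=\hat v$. By It\^o's formula, $\mu_{X_{t}}$ solves \eqref{eq:flow} with two more terms, $R(X_{t})\,dt+dM_{t}$, where
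\[
R(\x)=\dv\Big(aD(P\mu_{\x})\,\mu_{\x}-\frac1N\sum_{i}\big(v^{i}+a(x^{i})\xi^{i}\big)\delta_{x^{i}}\Big),\qquad
dM_{t}=-\frac\sigma N\sum_{i}D\delta_{X_{t}^{i}}\cdot dw_{t}^{i}.
\]
From \eqref{eq:interp} and \eqref{eq:H},
\begin{equation}\label{eq:R}
|R|\le C\big(\dd^{3/2}+\|v-\hat v\|\big).
\end{equation}
Variation of constants in the moving frame gives
\begin{equation}\label{eq:duh}
\mu_{X_{t}}=\Phi_{t}\mu_{X_{0}}+\int_{0}^{t}\Phi_{\tau,t}R(X_{\tau})\,d\tau+I_{t},\qquad I_{t}=\int_{0}^{t}\Phi_{\tau,t}\,dM_{\tau}.
\end{equation}
Here $I_{t}$ is an It\^o integral in the filtration enlarged by the whole path of $b$, in which the $w^{i}$ are still Wiener processes. We combine \eqref{eq:growth}, \eqref{eq:feed}, \eqref{eq:R} and the Burkholder inequality. For $X_{0}=\x$, $T>0$ and $q\ge2$, we obtain
\begin{equation}\label{eq:step}
\|\mu_{X_{T}}-\Phi_{T}\mu_{\x}\|_{L^{q}}\le C_{T,q}\big(\dd(\x)^{1+\alpha}+\eps\big).
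\end{equation}

\section{THE POWER LAW}\label{sec:law}

\subsection{MOMENT ESTIMATES}

The three propositions of this subsection are proved in Appendix C. The first one treats the moments below the critical order.

\begin{proposition}\label{prop:up}
Let $2\le q<p$. There are $T,r_{1}>0$ such that $\psi=\min(\dd^{q},r_{1}^{q-2}\dd^{2})$ satisfies, for large $N$ and along the optimal trajectory from any $\x$,
\begin{equation}\label{eq:psi}
\E\,\psi(X_{T})\le\tfrac12\psi(\x)+C\eps^{q}.
\end{equation}
Consequently $\int\dd^{q}\,d\pi_{N}\le C\eps^{q}$.
\end{proposition}

The error $\eps$ in \eqref{eq:feed} is larger than the local noise in \eqref{eq:duh}. On average it is smaller, by a power of $N$.

\begin{proposition}\label{prop:gain}
If $2<q_{0}<\min(p,3)$, then $\int\|v^{*}-\hat v\|^{2}\,d\pi_{N}\le C\eps^{q_{0}}$.
\end{proposition}

Above the critical order, the linear flow amplifies the local noise without bound. Since $\dd$ is bounded, the nonlinear term in \eqref{eq:duh} has to compensate. This gives a lower bound.

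\begin{proposition}\label{prop:low}
If $p<\infty$, then $\int\dd^{(1+\alpha)p}\,d\pi_{N}\ge N^{-p/2+o(1)}$.
\end{proposition}

\subsection{MAIN RESULT}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $\sigma>0$, and let $p\in(2,\infty]$ be defined by \eqref{eq:p}. If $p<\infty$, there is $r_{0}>0$ such that, for all $r\in(0,r_{0}]$ and $\theta\in[0,\frac12)$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{\log\pi_{N}(\dd>rN^{-\theta})}{\log N}=-p\Big(\frac12-\theta\Big),
\end{equation}
and for all $q>0$,
\begin{equation}\label{eq:mom}
\int\dd^{q}\,d\pi_{N}=N^{-\min(q,p)/2+o(1)}.
\end{equation}
If $p=\infty$, the limit in \eqref{eq:main} is $-\infty$ for all $r>0$.
\end{theorem}

\begin{proof}
All the upper bounds follow from Proposition \ref{prop:up}, the inequalities of Markov and Jensen, and the boundedness of $\dd$. We now assume $p<\infty$ and prove the lower bounds. The process $X$ is the optimal trajectory with initial law $\pi_{N}$.

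\emph{The case $\theta=0$.} By Proposition \ref{prop:exc}, we can choose $q\in(p,(1+\alpha)p)$ that is not exceptional. Let $A_{N}=(\int\dd^{q}d\pi_{N})^{1/q}$. Since $\dd$ is bounded, Proposition \ref{prop:low} gives $A_{N}^{q}\ge N^{-p/2+o(1)}$. In particular $\eps=o(A_{N})$. It is enough to find $r_{0},c>0$ such that
\begin{equation}\label{eq:claim}
\pi_{N}(\dd>r_{0})\ge cA_{N}^{q}\quad\text{for all large }N.
\end{equation}

Suppose this fails. Then there is a sequence $N=N_{j}\to\infty$ with $\pi_{N}(\dd>1/j)\le A_{N}^{q}/j$. Along this sequence,
\[
\int\dd^{(1+\alpha)q}\,d\pi_{N}\le(j^{-\alpha q}+C/j)\,A_{N}^{q}.
\]
Hence \eqref{eq:step} gives $\|\mu_{X_{1}}-\Phi_{1}\mu_{X_{0}}\|_{L^{q}}=o(A_{N})$. Let $\nu_{N}$ be the image of the probability $A_{N}^{-q}\dd^{q}\pi_{N}$ under $\x\mapsto\mu_{\x}/|\mu_{\x}|$. Every $\varphi\in\mathcal C_{q}$ satisfies
\[
|\varphi(\mu)-\varphi(\mu')|\le C_{\varphi}(|\mu|+|\mu'|)^{q-1}|\mu-\mu'|.
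\]
Stationarity and H\"older's inequality therefore yield
\begin{equation}\label{eq:approx}
\int\varphi\,d\nu_{N}-\int\E\,\varphi(\Phi_{1}\mu)\,d\nu_{N}(\mu)\longrightarrow0 .
\end{equation}

Take $\varphi(\mu)=|\Pi_{k}\mu|^{q}$, where $\Pi_{k}$ projects on the frequencies larger than $k$. By \eqref{eq:smooth}, $\|\Pi_{k}\Phi_{1}\|\le C/k$. So $\limsup_{N}\int|\Pi_{k}\mu|^{q}d\nu_{N}\le Ck^{-q}$, and the sequence $\nu_{N}$ is tight on the unit sphere of $\M$. By \eqref{eq:approx}, any limit point satisfies \eqref{eq:eig}. This contradicts the choice of $q$ and proves \eqref{eq:claim}.

\emph{The case $0<\theta<\frac12$.} By monotonicity in $\theta$, we may take $r=1$. Let $0<\theta'<\theta$ and $2\le q<p$, and take $T,\psi$ from Proposition \ref{prop:up}. If $\dd_{0}>N^{-\theta}$ and $N$ is large, \eqref{eq:psi} gives $\E[\psi(X_{T})|X_{0}]\le\frac34\psi(X_{0})$. If $\dd_{0}\le N^{-\theta}$, \eqref{eq:growth} gives $\mathbb P(\dd_{T}>N^{-\theta'}|X_{0})\le C_{k}N^{-k}$ for every $k$. Set $S=\int_{\{\dd>N^{-\theta'}\}}\psi\,d\pi_{N}$. By stationarity,
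\[
S\le\frac34\int_{\{\dd>N^{-\theta}\}}\psi\,d\pi_{N}+C_{k}N^{-k}
\le\frac34S+N^{-q\theta'}\pi_{N}(\dd>N^{-\theta})+C_{k}N^{-k}.
\]
The first case gives $S\ge c\,\pi_{N}(\dd>r_{0})\ge N^{-p/2+o(1)}$. So $\pi_{N}(\dd>N^{-\theta})\ge N^{q\theta'-p/2+o(1)}$. Letting $q\uparrow p$ and $\theta'\uparrow\theta$, we obtain \eqref{eq:main}.

The lower bound in \eqref{eq:mom} follows from \eqref{eq:main}, with $\theta=0$ if $q\ge p$ and with $\theta\uparrow\frac12$ if $q<p$.
\end{proof}

\begin{remark}
For $\theta=0$, we may replace $\dd$ by any Wasserstein distance to $m_{0}$, after changing $r_0$, since the topologies agree. When $p<\infty$, the empirical measure under $\pi_{N}$ satisfies no large deviation principle with speed $N$ whose rate function vanishes only at $m_{0}$.
\end{remark}

\section{VALUES OF THE EXPONENT}\label{sec:ex}

It remains to see that $p$ can be finite. Let $x_{1}$ be the first coordinate of $x\in\T$, and let $z(m)=\int(\cos x_{1},\sin x_{1})\,dm(x)$. We consider the costs
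\begin{equation}\label{eq:ex}
F(m)=\frac12\,\mathsf Qz(m)\cdot z(m),\qquad
l(x,v)=\sum_{j=1}^{n}\Big(\frac{a_{*}}2v_{j}^{2}-\Big(a_{*}-\frac1{a(x)}\Big)(1-\cos v_{j})\Big).
\end{equation}
Here $\mathsf Q$ is a positive definite $2\times2$ matrix, $a(x)=a_{0}e^{a_{1}\cos2x_{1}}$ with $a_{0}>0$ and $a_1\in\R$, and $a_{*}=\max1/a$. We have $l_{vv}(x,v)\ge l_{vv}(x,0)=a(x)^{-1}I$, so (A1) and (A2) hold. The functional $F$ is a convex pair interaction.

\begin{theorem}\label{thm:ex}
Let $n\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] For every $\beta\ne0$ and every $p_{0}\in(2,\infty)$, there are costs of the form \eqref{eq:ex} with $p=p_{0}$.
\item[(ii)] There are costs of the form \eqref{eq:ex} and constants $c,C,\beta_{0}>0$, all independent of $\beta$, such that $c\beta^{-2}\le p\le C\beta^{-2}$ whenever $0<|\beta|\le\beta_{0}$.
\item[(iii)] Let $\beta\neq0$, and suppose that some costs of the form \eqref{eq:ex} have exponent less than $q<\infty$. Then $p\le q$ for all costs satisfying (A1), (A2) whose pair $(a,Q)$ is close enough to theirs. Closeness is measured uniformly for $a$, and in the norm of forms on $\M$ for $Q$. In particular, exponents arbitrarily close to $2$ occur with $F$ strictly convex.
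\end{enumerate}
\end{theorem}

The proof is in Appendix D. The idea is that the common noise rotates the vector $z$. When $z_{2}$ is much cheaper to control than $z_{1}$, the optimal feedback brings $z$ back to a line $z_{2}=kz_{1}$ by moving $z_{2}$ alone. This oblique projection turns the rotation into a multiplicative noise on $z_{1}$. Optimality keeps the second moment of $z_{1}$ stable, but not the higher ones.

\begin{remark}\label{rem:const}
If $a$ is constant, then $p=\infty$ for every $F$ and $\beta$. Indeed, the quadratic form $\int\mu\,(-\dv aD)^{-1}\mu$ is then translation invariant, and the term $K\mu$ contributes $-2P(\mu,\mu)\le0$ to its derivative. So this form decays exponentially along every path of \eqref{eq:flow}.
\end{remark}

\appendix

\section{PROOFS FROM SECTION \ref{sec:lin}}

\subsection{PROOF OF PROPOSITION \ref{prop:ric}}

The energy estimate in the moving frame gives, for solutions of \eqref{eq:lq},
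\begin{equation}\label{eq:en}
\frac d{dt}|\mu_{t}|^{2}\le-\frac{\sigma^{2}}2|\mu_{t}|^{2}+C\int_{\T}|v_{t}|^{2}\,dm_{0}.
\end{equation}
The cost is thus a continuous nonnegative quadratic form in $(\mu,v)$, coercive in $v$. So $W$ is a continuous quadratic form. The control $v=0$ gives $|\mu_{t}|_{-k}\le e^{-\sigma^{2}t/2}|\mu|_{-k}$, hence $0\le W(\mu)\le C_{k}|\mu|_{-k}^{2}$ for every $k$. By the Cauchy--Schwarz inequality, the Fourier coefficients of $P$ decay faster than any power, and $P$ has a smooth kernel. It\^o's formula therefore applies to $W(\mu_{t})$, and dynamic programming gives \eqref{eq:ric} in the usual way.

Conversely, let $P'$ be a nonnegative smooth solution of \eqref{eq:ric}. Completing the square, the cost of $v$ on $[0,T]$ equals
\[
\frac12P'(\mu,\mu)-\frac12\E P'(\mu_{T},\mu_{T})+\frac12\E\int_{0}^{T}\!\!\int_{\T}\big|a^{-1/2}\big(v_{t}+aD(P'\mu_{t})\big)\big|^{2}dm_{0}\,dt .
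\]
So the feedback $-aD(P'\mu)$ has finite cost. By \eqref{eq:en}, every control with finite cost satisfies $\E|\mu_{T}|^{2}\to0$. It follows that $P'=P$ and that this feedback is optimal.

\subsection{PROOF OF PROPOSITION \ref{prop:p}}

Let $U(\mu)=\E\int_{0}^{\infty}|\Phi_{t}\mu|^{2}dt$. The optimal cost is at most $C|\mu|^{2}$, so \eqref{eq:en} gives $U(\mu)\le C|\mu|^{2}$. Hence
\[
\frac d{dt}\E U(\Phi_{t}\mu)=-\E|\Phi_{t}\mu|^{2}\le-c\,\E U(\Phi_{t}\mu).
\]
With \eqref{eq:smooth}, we get $\E|\Phi_{t+1}\mu|^{2}\le C\,\E U(\Phi_{t}\mu)\le Ce^{-ct}|\mu|^{2}$. Let $(e_{j})$ be an orthonormal basis of $\M$. By independence,
\begin{equation}\label{eq:L2}
\E\|\Phi_{t+1}\|^{2}\le\sum_{j}\E|\Phi_{1,t+1}\Phi_{1}e_{j}|^{2}\le Ce^{-ct}\,\E\|\Phi_{1}\|_{HS}^{2}\le Ce^{-ct}.
\end{equation}
So $\Lambda(2)<0$. By \eqref{eq:smooth}, $\Lambda(q)\le\Lambda(2)+C(q-2)$ for $q\ge2$, hence $p>2$. The function $\Lambda(q)/q$ is nondecreasing, so $\Lambda<0$ on $[2,p)$. Finally $\Lambda$ is convex, negative at $2$ and nonnegative on $(p,\infty)$. It is therefore positive on $(p,\infty)$.

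\subsection{PROOF OF PROPOSITION \ref{prop:exc}}

We use several times the following consequence of \eqref{eq:L2} and H\"older's inequality. If random variables $0\le\zeta_{k}\le C\|\Phi_{k}\|$ are bounded in $L^{q}$, then they decay exponentially in $L^{q'}$ for $2\le q'<q$.

For $q\ge2$, let $S_{q}$ be the linear space of all $\mu\in\M$ with $\sum_{k\in\mathbb N}\E|\Phi_{k}\mu|^{q}<\infty$, and let $E_{q}$ be its closure. These spaces decrease as $q$ increases. If $\mu\in S_{q}$, the Markov property gives $\Phi_{1}\mu\in S_{q}$ almost surely. By separability, $\Phi_{1}E_{q}\subset E_{q}$ almost surely.

The operator $\Phi_{1}$ maps the unit ball of $E_{q}$ into a deterministic compact subset of $E_{q}$. Cover this set by finitely many balls of radius $\frac12$ with centers $\mu_{i}\in S_{q}$. Then
\[
\|\Phi_{k+1}|_{E_{q}}\|\le\sum_{i}|\Phi_{1,k+1}\mu_{i}|+\tfrac12\|\Phi_{1,k+1}|_{E_{q}}\| .
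\]
So $\|\Phi_{k}|_{E_{q}}\|$ is bounded in $L^{q}$, and
\begin{equation}\label{eq:dec}
\E\|\Phi_{k}|_{E_{q}}\|^{q'}\to0\qquad\text{for }2\le q'<q .
\end{equation}

Now let $q$ be exceptional, with measure $\nu$, and let $2\le q^{-}<q<q^{+}$. The set $\mathcal C_{q}$ is stable under $\varphi\mapsto\E\,\varphi\circ\Phi_{1}$. Iterating \eqref{eq:eig}, we get $\int\E|\Phi_{k}\mu|^{q}d\nu=1$ for all $k$. It follows that $\sum_{k}\int\E|\Phi_{k}\mu|^{q^{-}}d\nu<\infty$, so $\nu$ is carried by $E_{q^{-}}$. By \eqref{eq:dec}, it is not carried by $E_{q^{+}}$.

Let $\Pi$ be the orthogonal projection on $E_{q^{-}}\cap E_{q^{+}}^{\perp}$. Since $E_{q^{+}}$ is invariant, $\Pi\Phi_{1}\mu=\Pi\Phi_{1}\Pi\mu$ for $\mu\in E_{q^{-}}$. Taking $\varphi(\mu)=|\Pi\mu|^{q}$ in \eqref{eq:eig}, we obtain
\[
0<\int|\Pi\mu|^{q}\,d\nu\le\E\|\Phi_{1}\Pi\|^{q}\int|\Pi\mu|^{q}\,d\nu .
\]
Hence $\E\|\Phi_{1}\Pi\|^{q}\ge1$, and \eqref{eq:smooth} gives $\E\|\Phi_{1}\Pi\|^{2}\ge e^{-C(q-2)}$.

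Given finitely many exceptional exponents, we choose the intervals $[q^{-},q^{+}]$ to be disjoint. The projections are then mutually orthogonal, so the sum of the numbers $\|\Phi_{1}\Pi\|^{2}$ is at most $\|\Phi_{1}\|_{HS}^{2}\le C$. This bounds the number of exceptional exponents in a bounded interval.

\section{PROOFS FROM SECTION \ref{sec:val}}

\subsection{PROOF OF PROPOSITION \ref{prop:bounds}}

We have $L\ge0$ and $F(m_{\x})\le C\dd^{2}$. The control $v=0$ and \eqref{eq:d2} give $0\le\rho_{N}\le C/N$.

For \eqref{eq:semi} we shift an optimal trajectory, as is done for the value function in \cite[Appendix B]{BGY}. Let $(X,v)$ be optimal from $\x$. From $\x+y$, the control $v_{t}-y$ produces the state $X_{t}+(1-t)y$, which meets $X$ at time $1$. The Hessian of $L$ is bounded for $\|\cdot\|$. So \eqref{eq:dpp} with $T=1$ bounds $V_{N}(\x+y)-V_{N}(\x)$ by a linear function of $y$ plus $C\|y\|^{2}$. The linear function must be the differential, and this is the first inequality. Minimizing over $y$ and using $V_{N}\ge0$ gives the second. In particular $\sqrt{V_{N}}$ is Lipschitz for $\|\cdot\|$, uniformly in $N$.

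We turn to \eqref{eq:crude}. Let $\overline V=\int V_{N}\,dm_{0}^{\otimes N}$. Given $b$, the uncontrolled particles are independent, each with density $1+O(e^{-\sigma^{2}T/2})$ at a time $T\ge1$. We take $T=C\log N$ so large that their joint density is at most $2$. The control $v=0$ in \eqref{eq:dpp}, together with \eqref{eq:d2}, gives
\begin{equation}\label{eq:Vbar}
V_{N}(\x)\le C\dd(\x)^{2}+C\eps^{2}+2\overline V .
\end{equation}

To bound $\overline V$, start the optimal trajectory at a zero of $V_{N}$, and let $\nu$ be the law of $X_{T}$. Equality in \eqref{eq:dpp} gives
\[
\frac\lambda2\,\E\int_{0}^{T}\|v^{*}(X_t)\|^{2}dt+\int V_{N}\,d\nu\le\rho_{N}T\le C\eps^{2}.
\]
By Girsanov's theorem, the relative entropy of $\nu$ with respect to the uncontrolled law is at most $\frac N{2\sigma^{2}}\E\int_{0}^{T}\|v^{*}(X_t)\|^{2}dt\le C\log N$. Since the uncontrolled density is at most $2$, we get $\mathrm{Ent}(\nu|m_{0}^{\otimes N})\le C\log N$.

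Talagrand's inequality \cite{Ta} states that $W_{2}^{2}(\cdot,\gamma)\le2\,\mathrm{Ent}(\cdot|\gamma)$ for the standard Gaussian measure $\gamma$ in any dimension. The measure $m_{0}^{\otimes N}$ is the image of $\gamma$ under an injective map whose Lipschitz constant does not depend on $N$. So it satisfies the same inequality with another constant. Hence $\nu$ and $m_{0}^{\otimes N}$ can be coupled at mean square distance at most $C\eps^{2}$ for $\|\cdot\|$. Since $\sqrt{V_{N}}$ is Lipschitz,
\[
\overline V\le2\int V_{N}\,d\nu+C\eps^{2}\le C\eps^{2}.
\]
With \eqref{eq:Vbar}, this is the first part of \eqref{eq:crude}. The second follows from $\|v^{*}\|\le\|\nabla V_{N}\|/\lambda$.

Finally, \eqref{eq:bell} gives $\G^{*}V_{N}\le C/N-\frac\lambda2\|v^{*}\|^{2}$. For small $\vartheta$, \eqref{eq:d2} then gives $\G^{*}Y\le-c\dd^{2}+C/N$. This and \eqref{eq:crude} imply \eqref{eq:Y}.

\subsection{PROOF OF PROPOSITION \ref{prop:feed}}

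Let $f=V_{N}-W_{N}$, so that $|f|\le C(\dd^{2}+\eps^{2})$. Fix $\x$ and set $h=\dd(\x)+\eps$. From \eqref{eq:dpp} and \eqref{eq:id},
\[
f(\x)\le\E\Big[\int_{0}^{T}\big(B(X_{t},v_{t})+O(\dd_{t}^{3}+N^{-1})\big)dt+f(X_{T})\Big],
\]
with equality for $v^{*}$. We use $\hat v$, for which $B=0$, to bound $f$ from above. We use $v^{*}$ and $B\ge0$ to bound it from below. Both feedbacks satisfy \eqref{eq:growth}, so $\E\int_{0}^{T}\dd_{t}^{3}dt\le Ce^{C_{1}T}h^{3}$.

For both of them we also have
\[
\E\,\dd_{T}^{2}\le C\big(e^{-cT}h^{2}+e^{C_{1}T}h^{3}+\eps^{2}\big).
\]
For $v^{*}$ this follows from \eqref{eq:Y}. For $\hat v$, set $\hat Y=W_{N}+\vartheta\dd^{2}$. Then \eqref{eq:id} and \eqref{eq:d2} give $\G^{\hat v}\hat Y\le-c\hat Y+C(\dd^{3}+N^{-1})$, and the bound follows. Thus
\[
|f(\x)|\le C\big(e^{C_{1}T}h^{3}+e^{-cT}h^{2}+\eps^{2}+T/N\big).
\]
If $h\le1$, we choose $T$ with $e^{C_{1}T}=h^{-1/2}$, so that $T\le C\log N$. If $h>1$, we take $T=0$. We obtain, for some $\alpha\in(0,\frac14]$,
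\begin{equation}\label{eq:f}
|f|\le C(\dd^{2+2\alpha}+\eps^{2}).
\end{equation}

The function $f$ satisfies the first inequality of \eqref{eq:semi}, with a constant $C_{2}$. Let $\x'=\x-\nabla f(\x)/(2C_{2})$. Then $\|\nabla f(\x)\|^{2}\le4C_{2}(f(\x)-f(\x'))$. Since $\|\nabla f(\x)\|\le Ch$ and $\dd$ is Lipschitz, we have $\dd(\x')\le Ch$. So \eqref{eq:f} gives $\|\nabla f\|\le C(\dd^{1+\alpha}+\eps)$. We conclude with $\|v^{*}-\hat v\|\le\|\nabla f\|/\lambda$.

\section{PROOFS FROM SECTION \ref{sec:law}}

\subsection{PROOF OF PROPOSITION \ref{prop:up}}

By Proposition \ref{prop:p}, \eqref{eq:Y} and \eqref{eq:d2}, we can fix $T$ such that $\|\Phi_{T}\|_{L^{q}}\le\frac14$ and
\begin{equation}\label{eq:far}
\E\,\dd_{T}^{2}\le\tfrac14\dd(\x)^{2}+C\eps^{2}\qquad\text{for }v=v^{*}\text{ and for }v=0 .
\end{equation}
By \eqref{eq:step}, we can then fix $r_{1}$ such that, when $\dd(\x)\le r_{1}$,
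\begin{equation}\label{eq:near}
\|\dd_{T}\|_{L^{q}}\le\tfrac13\dd(\x)+C\eps\qquad\text{for }v=v^{*}\text{ and for }v=\hat v .
\end{equation}
If $\dd(\x)\le r_{1}$, then \eqref{eq:psi} follows from $\psi\le\dd^{q}$ and \eqref{eq:near}. If $\dd(\x)>r_{1}$ and $N$ is large, it follows from $\psi\le r_{1}^{q-2}\dd^{2}$ and \eqref{eq:far}. We integrate \eqref{eq:psi} with respect to $\pi_{N}$ and use $\dd^{q}\le C\psi$.

\subsection{PROOF OF PROPOSITION \ref{prop:gain}}

Take $T$ and $r_{1}$ from the previous proof, with $q=q_{0}$. On each interval $[kT,(k+1)T)$, use the feedback $\hat v$ if $\dd_{kT}\le r_{1}$, and the control $0$ otherwise. By \eqref{eq:far} and \eqref{eq:near}, this strategy satisfies \eqref{eq:psi} at every step. With \eqref{eq:growth}, we get $\limsup_{t\to\infty}\E\,\dd_{t}^{q_{0}}\le C\eps^{q_{0}}$.

The term $B$ vanishes on intervals of the first kind. It is bounded on intervals of the second kind, whose probability is asymptotically at most $C\eps^{q_{0}}$. Averaging \eqref{eq:id} in time, we find
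\[
\rho_{N}\le\frac{c_{0}}N+C\eps^{q_{0}}.
\]
On the other hand, we integrate \eqref{eq:id} with $v=v^{*}$ against $\pi_{N}$ and use Proposition \ref{prop:up}:
\[
\rho_{N}\ge\frac\lambda2\int\|v^{*}-\hat v\|^{2}d\pi_{N}+\frac{c_{0}}N-C\eps^{q_{0}}.
\]
Comparing the two inequalities gives the result.

\subsection{PROOF OF PROPOSITION \ref{prop:low}}

Let $X$ be the optimal trajectory, with $X_{0}$ of law $\pi_{N}$ and independent of the noises. Fix $q>p$ and set $\gamma=\Lambda(q)/q>0$. By \eqref{eq:p}, for every $\eta>0$,
\[
e^{\gamma t}\le\|\Phi_{t}\|_{L^{q}}\le C_{\eta}e^{(1+\eta)\gamma t}.
\]
We estimate $I_{t}$ in \eqref{eq:duh} from above and from below, at the time $t=\gamma^{-1}\log N$.

\emph{Upper bound.} The variable $I_{t}$ is centered conditionally on $(X_{0},b)$, while $\Phi_{t}\mu_{X_{0}}$ is a function of $(X_{0},b)$. So $\|I_{t}\|_{L^{q}}\le2\|I_{t}+\Phi_{t}\mu_{X_{0}}\|_{L^{q}}$. Moreover $\mu_{X_{t}}$ is bounded, and $\Phi_{\tau,t}$ is independent of $X_{\tau}$. Thus \eqref{eq:duh} gives
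\begin{equation}\label{eq:Iup}
\|I_{t}\|_{L^{q}}\le C+C_{\eta}N^{1+\eta}\|R\|_{L^{q}(\pi_{N})}.
\end{equation}

\emph{Lower bound.} Let $g_{\tau}(x)=\sum_{j}|\Phi_{\tau,t}\partial_{j}\delta_{x}|^{2}$. For large $N$ we have $t\ge3$, and the It\^o isometry gives
\[
\E\big[|I_{t}|^{2}\,\big|\,b\big]\ge\frac{\sigma^{2}}N\int_{1}^{2}\E\Big[\int_{\T}g_{\tau}\,dm_{X_{\tau}}\,\Big|\,b\Big]d\tau .
\]
Let $\tau\in[1,2]$. We write $\Phi_{\tau,t}=\Phi_{3,t}\Phi_{\tau,3}$ and use \eqref{eq:smooth}. This shows that each $C^{k}$ norm of $g_{\tau}$ is at most $C_k\|\Phi_{3,t}\|^{2}$. Hence
\[
\int g_{\tau}\,dm_{X_{\tau}}\ge\int g_{\tau}\,dm_{0}-C\dd_{\tau}\|\Phi_{3,t}\|^{2}.
\]
If $|\mu|\le1$, then \eqref{eq:smooth} allows us to write $\Phi_{\tau}\mu=\dv u=\sum_{j}\int u_{j}(x)\,\partial_{j}\delta_{x}\,dm_{0}(x)$ with $\int|u|^{2}dm_{0}\le C$. Applying $\Phi_{\tau,t}$ and the Cauchy--Schwarz inequality, we get $\|\Phi_{t}\|^{2}\le C\int g_{\tau}\,dm_{0}$. Therefore
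\[
c\|\Phi_{t}\|^{2}\le N\,\E\big[|I_{t}|^{2}\,\big|\,b\big]+C\int_{1}^{2}\E\big[\dd_{\tau}\|\Phi_{3,t}\|^{2}\,\big|\,b\big]d\tau .
\]
We take $L^{q/2}$ norms. The variable $\dd_{\tau}$ is independent of $\Phi_{3,t}$, and $\|\dd_{\tau}\|_{L^{q}}\le CN^{-1/q}$ by the mean square estimate. This gives
\[
cN^{2}\le N\|I_{t}\|_{L^{q}}^{2}+C_{\eta}N^{2+2\eta-1/q}.
\]
Choosing $\eta$ small, we obtain $\|I_{t}\|_{L^{q}}\ge cN^{1/2}$ for large $N$.

\emph{Conclusion.} Since $\eta$ is arbitrary in \eqref{eq:Iup}, we have $\int|R|^{q}d\pi_{N}\ge N^{-q/2+o(1)}$. By \eqref{eq:feed} and \eqref{eq:R},
\[
|R|\le C\dd^{1+\alpha}+C\min(\|v^{*}-\hat v\|,\eps).
\]
By Proposition \ref{prop:gain}, the $q$-th moment of the last term is at most $C\eps^{q+q_{0}-2}$. This is negligible because $q_{0}>2$. Since $\dd$ is bounded,
\[
C\int\dd^{(1+\alpha)p}\,d\pi_{N}\ge\int\dd^{(1+\alpha)q}\,d\pi_{N}\ge N^{-q/2+o(1)}.
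\]
We let $q\downarrow p$.

\section{PROOF OF THEOREM \ref{thm:ex}}

\subsection{REDUCTION TO THE PLANE}

Let $Jz=(-z_{2},z_{1})$ and
\[
\mathsf G=\operatorname{diag}\Big(\int a\sin^{2}x_{1}\,dm_{0},\ \int a\cos^{2}x_{1}\,dm_{0}\Big).
\]
The ratio of the second entry to the first tends to $0$ as $a_{1}\to-\infty$ and to $\infty$ as $a_{1}\to\infty$. So every positive diagonal matrix is obtained for some $a_{0},a_{1}$.

In \eqref{eq:lq}, the vector $z(\mu_{t})$ solves a closed controlled equation. So $W(\mu)=\frac12\mathsf Pz\cdot z$ with $z=z(\mu)$, and \eqref{eq:ric} becomes
\begin{equation}\label{eq:ric2}
\mathsf Qz\cdot z=\mathsf G\mathsf Pz\cdot\mathsf Pz-\mathcal L(\mathsf Pz\cdot z),
\end{equation}
where $\mathcal L$ is the generator of $dz=-\kappa z\,dt+\beta Jz\,db_{1}$. By the uniqueness in Proposition \ref{prop:ric}, we may choose $\mathsf G$ and $\mathsf P>0$ first and define $\mathsf Q$ by \eqref{eq:ric2}, provided that it is positive definite. Along \eqref{eq:flow},
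\[
dz=\mathsf Az\,dt+\beta Jz\circ db_{1},\qquad\mathsf A=-\frac{\sigma^{2}}2I-\mathsf G\mathsf P ,
\]
in the Stratonovich sense. Let $Z_{t}$ be the fundamental matrix.

We use the classical description of moments in polar coordinates \cite{Ar}. Let $\omega=(\cos\phi,\sin\phi)$, $A_{r}(\phi)=\mathsf A\omega\cdot\omega$ and $A_{\phi}(\phi)=\mathsf A\omega\cdot J\omega$. On functions $|z|^{q}g(\phi)$, the generator acts through the operator
\begin{equation}\label{eq:ang}
\frac{\beta^{2}}2g''+A_{\phi}g'+qA_{r}g .
\end{equation}
For $\beta\ne0$, it has a principal eigenvalue $\Lambda_{0}(q)$ with a smooth positive periodic eigenfunction $g_{q}$. Thus $\E\|Z_{t}\|^{q}$ is comparable to $e^{\Lambda_{0}(q)t}$. The eigenvalue is convex in $q$ and continuous in $\mathsf A$. Since $|K\mu|\le C|z(\mu)|$, we have
\[
c\|Z_{t}\|\le\|\Phi_{t}\|\le e^{-\sigma^{2}t/2}+C\int_{0}^{t}e^{-\sigma^{2}(t-\tau)/2}\|Z_{\tau}\|\,d\tau .
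\]
Hence $\Lambda(q)<0$ if and only if $\Lambda_{0}(q)<0$. In particular $\Lambda_0(2)<0$, and a zero of $\Lambda_{0}$ in $(2,\infty)$ is equal to $p$.

\subsection{PROOF OF (i)}

Choose $k$ such that
\[
\beta^{2}k^{2}<2\kappa<(p_{0}-1)\beta^{2}k^{2},
\]
and set $e=z_{2}-kz_{1}$. On the line $\{e=0\}$ we have, for $q\ge2$,
\[
\mathcal L|z_{1}|^{q}=\frac q2\big((q-1)\beta^{2}k^{2}-2\kappa\big)|z_{1}|^{q},\qquad
\mathcal Le^{2}=\beta^{2}(1+k^{2})^{2}z_{1}^{2},\qquad\mathcal L|e|^{p_{0}}=0 .
\]
Define $\mathsf Pz\cdot z=z_{1}^{2}+\eta e^{2}$ and $f(z)=|z_{1}|^{p_{0}}-|e|^{p_{0}}$. For small $\eta>0$, we have $\mathcal L(\mathsf Pz\cdot z)<0$ and $\mathcal Lf>0$ at the nonzero points of this line.

Let $\mathsf G_{0}=\operatorname{diag}(0,g)$, so that $\mathsf G_{0}\mathsf Pz=(0,g\eta e)$. For $\mathsf G=\mathsf G_{0}$, the right side of \eqref{eq:ric2} and the generator of $z$ applied to $f$ are, respectively,
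\[
g\eta^{2}e^{2}-\mathcal L(\mathsf Pz\cdot z),\qquad\mathcal Lf+p_{0}g\eta|e|^{p_{0}}.
\]
By compactness of the unit circle, both are positive for $z\ne0$ when $g$ is large. The second is then at least $cf$, so $\E f(z_{t})\ge e^{ct}f(z_{0})$. Since $f(1,k)=1$, we get $\Lambda_{0}(p_{0})>0$ for $\mathsf G=\mathsf G_{0}$.

Now take $\mathsf G=\mathsf G_{0}+\tau I$ with $\tau>0$, and keep $\mathsf P$ fixed. The matrix $\mathsf Q$ defined by \eqref{eq:ric2} stays positive definite. For large $\tau$ we have $\mathsf G\mathsf Pz\cdot z\ge0$, so $A_{r}\le-\sigma^{2}/2$ and $\Lambda_{0}(p_{0})<0$. By continuity, some $\tau>0$ gives $\Lambda_{0}(p_{0})=0$, that is, $p=p_{0}$.

\subsection{PROOF OF (ii)}

We fix the costs by
\[
\mathsf G=3\sigma^{2}\begin{pmatrix}1&0\\0&16\end{pmatrix},\qquad
\mathsf P_{0}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\mathsf Q=\mathsf P_{0}\mathsf G\mathsf P_{0}+\sigma^{2}\mathsf P_{0}.
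\]
Then $\mathsf P_{0}$ solves \eqref{eq:ric2} for $\beta=0$. The solutions $\mathsf P_{\beta}$ are bounded, by comparison with the control $v=0$. By uniqueness, $\mathsf P_{\beta}\to\mathsf P_{0}$ as $\beta\to0$.

For $\beta=0$ and $z=(4,-1)$, we compute $\mathsf Az\cdot z=-\frac{17}2\sigma^{2}+12\sigma^{2}>0$. So there is a fixed arc on which $A_{r}\ge c$ for all small $\beta$. The eigenvalue $\Lambda_{0}(q)$ is at least the principal Dirichlet eigenvalue of \eqref{eq:ang} on this arc. There, conjugation by $\exp(-\beta^{-2}\int A_{\phi})$ turns \eqref{eq:ang} into
\[
\frac{\beta^{2}}2g''+\Big(qA_{r}-\frac{A_{\phi}^{2}}{2\beta^{2}}-\frac{A_{\phi}'}2\Big)g .
\]
Hence $\Lambda_{0}(q)\ge cq-C\beta^{-2}$, and $p\le C\beta^{-2}$.

For the lower bound, let $U(z)=\mathsf P_{0}z\cdot z$. At $\beta=0$ we have $DU\cdot\mathsf Az\le-\sigma^{2}U$. So $DU\cdot\mathsf Az\le-\frac12\sigma^{2}U$ for small $\beta$. For $q\ge2$, the generator applied to $U^{q/2}$ is then at most $(-\frac14\sigma^{2}q+C\beta^{2}q^{2})U^{q/2}$. Hence $p\ge c\beta^{-2}$.

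\subsection{PROOF OF (iii)}

For the reference costs we have $\Lambda_{0}(q)>0$. Let $f(\mu)=|z|^{q}g_{q}(\phi)-\eta|\mu|^{q}$, where $z=z(\mu)$. Along \eqref{eq:flow}, $\frac d{dt}|\mu|^{q}\le-c|\mu|^{q}+C|z|^{q}$. So, for small $\eta>0$, the drift of $f$ is at least $c|\mu|^{q}$, and $f$ is positive at $\mu=\cos x_{1}$.

The lower bound on the drift persists when $K$ is slightly perturbed in operator norm on $\M$. By \eqref{eq:en}, a perturbation of $(a,Q)$ of size $\delta$ changes the cost of a control $v$ by at most $C\delta(|\mu|^{2}+\E\int_{0}^{\infty}\!\int|v_{t}|^{2}dm_{0}\,dt)$. So it changes $P$, and hence $K$, by $O(\delta)$. For small $\delta$ we therefore still have $\E f(\Phi_{t}\mu)\ge e^{ct}f(\mu)$. Thus $\Lambda(q)>0$ and $p\le q$.

For the last assertion, we add to the functional $F$ of part (i) a small multiple of $\sum_{j\ne0}e^{-|j|^{2}}|\hat m(j)|^{2}$.

\end{document}
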